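# The Price of Conservative Inference for the Maximum Causal Set Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Causal Set Effect (MCSE) measures the combined effect of many causes. Its split-sample estimator is conservative even if the working regression model is wrong, but it must learn the best and worst treatments. Estimators that trust the model can avoid this step and use far fewer observations. We ask how much of that saving is compatible with conservatism.

We consider $n$ independent observations, a known treatment distribution, and a linear working model with $d$ features satisfying a moment condition, with $n$ at most polynomial in $d$. Every conservative estimator whose second moment is polynomially bounded near the model has worst-case bias at least a constant times

$$\frac{\log(1+\sqrt{d/n})}{\log d},$$

even when the model is exactly correct. The same limit applies to lower confidence bounds. Sample splitting is therefore optimal within a factor of order $\log d$. For Gaussian causes, we construct an estimator that attains the lower bound and is conservative for every integrable outcome. For this design, consistent conservative estimation is possible exactly when $n\ge d^{1-o(1)}$, whereas $n\gg\sqrt d$ suffices if the model is trusted.

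## 1 Introduction

Many scientific claims concern a whole bundle of causes. Markovich [2021] proposed summarizing such a bundle by the MCSE, the largest difference in mean outcomes between two sets of treatments that each occur with probability $q$. His estimator uses a working model to choose the sets on one fold and evaluates them on another. Its central guarantee is that it does not overstate the MCSE in expectation, however poor the working model is.

The cost is downward bias. With $d$ parameters, choosing good sets takes order $d$ observations. Yet in correctly specified linear models, optimal values can be estimated from order $\sqrt d$ observations without finding the optimizer [Kong et al., 2020, Lee et al., 2023]. A researcher would like an estimator that is this accurate when the model holds and remains conservative when it fails.

We show that the two goals are incompatible, and for Gaussian causes we find the exact rate that conservatism allows. The table gives worst-case errors under a correct linear model, for Gaussian causes with known distribution and $n$ at most polynomial in $d$.

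| Class of estimators | Best attainable error |
|---|---|
| No guarantee outside the model | $O(d^{1/4}/\sqrt n)$ |
| Conservative, with polynomially bounded second moment near the model | $\Theta\big(\log(1+\sqrt{d/n})/\log d\big)$ |
| Split-sample or cross-fit, with any learner | $\Theta(\min\{1,\sqrt{d/n}\})$ |

The middle row is our main result. Its lower bound holds for every design satisfying Assumption 1 below, including factorial experiments with interactions of any fixed order. Its upper bound comes from a new estimator whose weights correspond to treatment sets only on average.

### 1.1 Related Work

Dicker [2014] and Kong and Valiant [2018] estimate explained variance from order $\sqrt d$ observations. The first row of the table follows by taking the square root of such an estimator. Kong et al. [2020] and Lee et al. [2023] extend this approach to optimal policy values, assuming a correct linear model.

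Kong and Valiant also show that the variance explained by the best linear predictor remains estimable at that sample size under misspecification. Our result shows that conservative estimation of the MCSE behaves differently. They obtain nearly linear sample complexities when the covariance is unknown, whereas our design is known completely.

One-sided inference without a model goes back at least to Donoho [1988]. Zhang and Janson [2020] use working models to obtain robust lower confidence bounds for variable importance. Müller et al. [2025] prove limits on distribution-free lower bounds for prediction risk.

Our proofs use several earlier ideas. Polynomial approximation and moment matching for nonsmooth functionals are due to Lepski et al. [1999] and Cai and Low [2011], and Koch et al. [2026] apply them to policy values in a sequence model. Lee et al. use unbiased estimates of powers of a coefficient vector. Moment matching along a hidden direction is familiar from computational lower bounds [Diakonikolas et al., 2017, Damian et al., 2024]. Our lower bound is information-theoretic, and it continues to hold when $n\gg d$.

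## 2 Setting and Notation

### 2.1 The Estimand

We observe $n$ independent copies of $(T,Y)\sim P$. The treatment $T$ is randomized according to a known law $\rho$, so $\mu(t)=\mathbb E(Y\mid T=t)$ is the mean potential outcome. Fix $q\in(0,1/2]$. The MCSE is

$$M(P)=\sup_{a,a'}\mathbb E\big[\mu(T)\{a(T)-a'(T)\}\big],\qquad 0\le a,a'\le 1/q,\quad \mathbb Ea(T)=\mathbb Ea'(T)=1 .$$

If $\rho$ has no atoms, this is the same as optimizing over sets of probability $q$. Otherwise it allows ties to be broken at random.

Call $w$ a *contrast* if $|w|\le 1/q$, $\mathbb Ew(T)=0$ and $\mathbb E|w(T)|\le2$. The contrasts are exactly the differences $a-a'$. To recover $a$ and $a'$, add a common multiple of $1/q-|w|$ to the positive and negative parts of $w$.

We also use the formula of Rockafellar and Uryasev [2002]:

$$M(P)=\min_{v,v'}\Big\{v+v'+\tfrac1q\mathbb E(\mu(T)-v)_++\tfrac1q\mathbb E(-\mu(T)-v')_+\Big\}.\tag{1}$$

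The minimum is attained at upper $q$-quantiles of $\mu(T)$ and $-\mu(T)$.

### 2.2 The Working Model

Let $f(t)\in\mathbb R^d$ be a known feature vector.

**Assumption 1.** $\mathbb Ef(T)f(T)^\top=I_d$, and there are constants $K_p$ such that $\|\langle v,f(T)\rangle\|_p\le K_p|v|$ for all $p\ge2$ and $v\in\mathbb R^d$.

This holds for Gaussian causes with any nonsingular covariance, with $f(T)$ the centered and whitened treatment vector. We call this the *Gaussian design*. It also holds for all main effects and interactions up to order $k$ of independent fair binary causes, with $K_p=(p-1)^{k/2}$ [Bonami, 1970].

The working model consists of the laws

$$P_\beta:\qquad Y\mid T\sim N(\langle\beta,f(T)\rangle,1),\qquad |\beta|\le1 .$$

Let $\mathcal N$ be the set of laws with $T\sim\rho$ whose conditional outcome density lies between $1/2$ and $3/2$ times that of some $P_\beta$.

Fix $A\ge1$. **All results assume $d\ge d_0$ and $2\le n\le d^A$.** The constants $d_0$, $c$ and $C$ are positive and depend only on $q$, $A$ and $(K_p)$. The last two may change from line to line. We write $G$ for a standard normal variable, $\varphi$ for its density, and

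$$\varepsilon_{n,d}=\frac{\log(1+\sqrt{d/n})}{\log d}.$$

Let $z_q$ be the upper $q$-quantile of $G$, and put

$$w_0(x)=q^{-1}\operatorname{sign}(x)\mathbb 1\{|x|>z_q\},\qquad \kappa=\mathbb E[Gw_0(G)].$$

In the Gaussian design, $M(P_\beta)=\kappa|\beta|$.

### 2.3 Conservative Estimators

An estimator $\widehat M$ is *conservative* if $\mathbb E_P\widehat M\le M(P)$ whenever $T\sim\rho$ and $\mathbb E_P|Y|<\infty$. It is *stable* if $\mathbb E_P\widehat M^2\le d^A$ for all $P\in\mathcal N$. Stability excludes estimators that achieve conservatism through extremely rare, enormous negative values.

A *split-sample estimator* chooses a contrast on one fold and estimates its effect without bias on another. We allow averages over random choices and over folds. This includes Markovich's probability-weighted and cross-fit estimators when their second stage is unbiased. Since contrasts form a convex set, every such estimator has expectation $\mathbb E\int\mu\hat w\,d\rho$ for some data-dependent contrast $\hat w$.

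**Proposition 1.** *Under Assumption 1, some stable, conservative split-sample estimator satisfies*

$$\sup_{|\beta|\le1}\mathbb E_\beta|\widehat M-M(P_\beta)|\le C\min\{1,\sqrt{d/n}\}.$$

*In the Gaussian design, every split-sample estimator has downward bias at least $c\min\{1,\sqrt{d/n}\}$ at some $P_\beta$.*

## 3 A Lower Bound for Conservative Inference

Our lower bound requires validity only on the neighborhood $\mathcal N$, and it measures accuracy only on the working model.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) If $\widehat M$ is stable and $\mathbb E_P\widehat M\le M(P)$ for all $P\in\mathcal N$, then*

$$\sup_{|\beta|\le1}\{M(P_\beta)-\mathbb E_\beta\widehat M\}\ge c\,\varepsilon_{n,d}.$$

*(b) If a statistic $\widehat L$ satisfies $P(\widehat L\le M(P))\ge1-\alpha$ for all $P\in\mathcal N$, then for some $|\beta|\le1$,*

$$P_\beta\big(\widehat L\ge M(P_\beta)-c\,\varepsilon_{n,d}\big)\le\alpha+1/d .$$

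Since $\min\{1,\sqrt{d/n}\}\le 2\varepsilon_{n,d}\log d$, sample splitting is optimal within a factor $C\log d$ in every such design. The theorem follows from the next construction.

**Proposition 3.** *Under Assumption 1, there are a prior $\Pi$ on the unit ball, laws $Q_\beta\in\mathcal N$, and a number $M_0$ such that, for $\Pi$-almost every $\beta$,*

$$M(Q_\beta)\le M_0,\qquad M(P_\beta)\ge M_0+2c\,\varepsilon_{n,d},$$

*and*

$$\operatorname{TV}\Big(\int P_\beta^{\otimes n}d\Pi,\ \int Q_\beta^{\otimes n}d\Pi\Big)\le d^{-4A}.$$

The difficulty is that the misspecification must *decrease* the MCSE. Adding an independent, mean-zero random function to $\mu$ cannot do so on average, by convexity. We instead add a small oscillating function of the unknown index $\langle\beta,f(t)\rangle$. Its phase is chosen to lower the mean of the best treatments and raise the mean of the worst.

The oscillation is orthogonal to all low-degree polynomials of the index. The likelihood of the other $n-1$ observations is a very smooth function of any one unit's index, so it is nearly orthogonal to that oscillation. We can therefore alter the observations one at a time without detection.

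In the binary factorial design, the regression function of $Q_\beta$ is a smooth increasing function of $\langle\beta,f(t)\rangle$. The obstruction thus arises even when the working model ranks all treatments correctly.

## 4 Improving on Sample Splitting

We now take the Gaussian design and assume, after whitening, that $f(T)=T\sim N(0,I_d)$.

### 4.1 The Estimator

A split-sample estimator uses weights that form a contrast for every training sample. Conservatism only requires their *expectation* to be a contrast. We exploit this by approximating the optimal contrast with a polynomial and estimating that polynomial without bias.

**Lemma 4.** *For every integer $J\ge1$ and $\varepsilon\in(0,1)$, there are an odd polynomial $p$ of degree less than $J$ and an odd function $w$ such that $|w|\le1/q$, $\mathbb E|w(G)|\le2$, $\|p(G)-w(G)\|_2\le\varepsilon$, and*

$$|\mathbb E[Gp(G)]-\kappa|\le C\Big(\varepsilon+\frac1J+\frac{\log(1/\varepsilon)}{J^2}\Big).$$

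Split the data into three equal folds, discarding any remainder. In this subsection and Appendix A.5, $n$ denotes the size of one fold. This changes $\varepsilon_{n,d}$ by at most a constant factor. If $n<d^{3/4}$, report zero. Otherwise put

$$L=\log d,\qquad \sigma=\sqrt{d/n},\qquad \varepsilon=\varepsilon_{n,d}.$$

Let $\widetilde Y_i$ be $Y_i$ clipped to $[-L,L]$, and let $V_i=\widetilde Y_iT_i$.

**Fold 1: estimate the signal size.** Form $\lceil L^4\rceil$ equal blocks. In each block, compute the average $U$ of $\langle V_i,V_k\rangle$ over distinct pairs. Set $\hat r=\varepsilon+\operatorname{median}\sqrt{U_+}$.

**Fold 2: construct weights.** If $\hat r>\sigma L$, set $\pi(t)=w_0(\langle\hat u,t\rangle)$, where $\hat u$ is a unit vector in the direction of the fold mean $\bar V$.

Otherwise, take $p$ from Lemma 4 with

$$J=1+\Big\lfloor\frac{L}{20\log(1+\sigma/\hat r)}\Big\rfloor .$$

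Expand $p=\sum_mp_m\mathrm{He}_m$ in probabilists' Hermite polynomials. Let $\mathbf H_m(t)$ be the symmetric tensor satisfying $\langle u^{\otimes m},\mathbf H_m(t)\rangle=\mathrm{He}_m(\langle u,t\rangle)$ for unit vectors $u$. Let $B_m$ be the average of $V_{i_1}\otimes\cdots\otimes V_{i_m}$ over ordered tuples of distinct indices in the fold. Set

$$\pi(t)=\sum_{m<J}p_m\hat r^{-m}\langle B_m,\mathbf H_m(t)\rangle .$$

**Fold 3: evaluate.** Report

$$\widehat M=\frac1n\sum_{i\in\text{fold 3}}\Big\{\widetilde Y_i\pi(T_i)-q^{-1}|Y_i-\widetilde Y_i|-\varepsilon(2+\widetilde Y_i^2)\Big\}.$$

### 4.2 Properties of the Estimator

**Theorem 5.** *In the Gaussian design, this estimator is conservative and stable, and*

$$\sup_{|\beta|\le1}\mathbb E_\beta|\widehat M-M(P_\beta)|\le C\varepsilon_{n,d}.$$

*Together with Theorem 2, this gives*

$$\inf_{\widehat M\ \mathrm{conservative,\ stable}}\ \sup_{|\beta|\le1}\mathbb E_\beta|\widehat M-M(P_\beta)|\ \asymp\ \frac{\log(1+\sqrt{d/n})}{\log d}.$$

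The minimax error tends to zero exactly when $n\ge d^{1-o(1)}$. If $n=d^a$ with $a<1$ fixed, it is of order $1-a$ for large $d$. If $n\ge d$, the new estimator improves on every split-sample estimator by a factor of order $\log d$.

### 4.3 Optimal Policy Values

Interpret $T$ as a context in which two actions have mean rewards $\pm\mu(T)$. The optimal policy value is then $V^*(P)=\mathbb E|\mu(T)|$.

**Corollary 6.** *Theorems 2 and 5 hold under their respective assumptions with $M$ replaced by $2V^*$, using the estimator for $q=1/2$.*

## 5 Conclusion

Up to a logarithmic factor, the worst-case bias of sample splitting is forced by the guarantee it provides. For Gaussian causes that factor can be recovered, and no further improvement in the rate is possible among stable conservative estimators.

The matching upper bound is proved only for the Gaussian design, and only for conservatism in expectation. For other designs a gap of at most order $\log d$ remains. We have not optimized constants or computation, so Theorem 5 does not establish an improvement at moderate $d$. The results also do not cover experiments that deliberately repeat or adaptively choose treatments.

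## A Proofs

### A.1 Proof for Proposition 1

*Proof.* On half of the data, let $\hat\beta$ be the mean of $Y_if(T_i)$, and let $\hat w$ be an optimal contrast for $\langle\hat\beta,f\rangle$. Report the mean of $Y_i\hat w(T_i)$ on the other half. This estimator is conservative. It is stable because $|\hat w|\le1/q$.

Every contrast has $L^2(\rho)$ norm at most $\sqrt{2/q}$. Hence

$$0\le M(P_\beta)-\int\mu\hat w\,d\rho\le 2\sqrt{2/q}\,\min\{1,|\hat\beta-\beta|\}.$$

Also $\mathbb E[Y^2|f(T)|^2]\le(1+K_4^4)d$, so $\mathbb E|\hat\beta-\beta|^2\le Cd/n$. The evaluation step has conditional variance at most $C/n$. This proves the upper bound.

For the lower bound, let $s=\frac12\min\{1,\sqrt{d/n}\}$ and draw $\beta$ uniformly from $\{\pm s/\sqrt d\}^d$. Flipping one coordinate gives Kullback–Leibler divergence $2ns^2/d\le1/2$, and thus total variation at most $1/2$. The posterior mean of each sign therefore has expected absolute value at most $1/2$. Consequently

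$$\mathbb E\,|\mathbb E(\beta\mid\text{data})|^2\le s^2/2 .$$

In the Gaussian design, every contrast satisfies $|\int f\hat w\,d\rho|\le\kappa$. The estimator's average expectation is thus at most $\kappa s/\sqrt2$, whereas $M(P_\beta)=\kappa s$. $\square$

### A.2 Proof of Theorem 2

*Proof.* Let $\bar P$ and $\bar Q$ be the mixtures in Proposition 3. Stability and the Cauchy–Schwarz inequality give

$$|\mathbb E_{\bar P}\widehat M-\mathbb E_{\bar Q}\widehat M|\le\{2d^A\cdot2\operatorname{TV}(\bar P,\bar Q)\}^{1/2}\le2d^{-3A/2}=o(\varepsilon_{n,d}).$$

Since $\mathbb E_{\bar Q}\widehat M\le M_0$, the average downward bias under $\Pi$ is at least $c\varepsilon_{n,d}$. This proves (a).

For (b), validity gives $\bar Q(\widehat L>M_0)\le\alpha$. Hence $\bar P(\widehat L>M_0)\le\alpha+d^{-4A}$, and the same bound holds for some $\beta$ with $M(P_\beta)\ge M_0+2c\varepsilon_{n,d}$. $\square$

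### A.3 Proof for Proposition 3

We first construct the oscillating function.

**Lemma 7.** *Fix $Z>0$. For every sufficiently large even $j$ and every $z\in[0,Z]$, there are $m\in\{j+1,4j+1\}$ and an odd entire function $\chi$, real on $\mathbb R$, such that for all real $x$:*

1. $|\chi(x)|\le Cj^{-1/2}e^{-x^2/4}$.
2. *$|\chi(x+\zeta)-\chi(x)|\le C|\zeta|e^{-x^2/4}$ for complex $|\zeta|\le1/m$.*
3. *$\chi(x)\varphi(x)=\nu_m\frac{d^m}{dx^m}e^{-2x^2}$, where $|\nu_m|\le(m!)^{-1/2}$.*
4. $\mathbb E[\chi(G)\operatorname{sign}(G)\mathbb 1\{|G|>z\}]\ge c/j$.

*Here $C$ is absolute, while $c$ and the threshold for $j$ depend only on $Z$. The choice can be made measurably in $z$.*

*Proof.* Let $h_m(v)=(2^mm!\sqrt\pi)^{-1/2}H_m(v)e^{-v^2/2}$ be the orthonormal Hermite functions, where $H_m(v)=(-1)^me^{v^2}\frac{d^m}{dv^m}e^{-v^2}$. We use $|h_m|\le1$ [Indritz, 1961] and the identities

$$h_m''=(v^2-2m-1)h_m,\qquad h_m'=\sqrt{2m}\,h_{m-1}-vh_m=\sqrt{\tfrac m2}h_{m-1}-\sqrt{\tfrac{m+1}2}h_{m+1}.$$

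For even $k\ge2$, $|h_k(0)|\asymp k^{-1/4}$. Moreover, uniformly on bounded sets,

$$h_k(v)/h_k(0)=\cos(\sqrt{2k+1}\,v)+O(k^{-1/2})\tag{2}$$

[Szegő, 1975, §8.22]. Our four candidates are

$$\chi(x)=\pm m^{-1/4}h_m(\sqrt2x)e^{-x^2/2},\qquad m\in\{j+1,4j+1\}.$$

Property 3 follows from the formula for $H_m$.

The function $E(v)=h_m'(v)^2+(2m+1-v^2)h_m(v)^2$ has derivative $-2vh_m(v)^2$. As $m$ is odd,

$$E(v)\le E(0)=2mh_{m-1}(0)^2\le C\sqrt m .$$

It follows that $|h_m(v)|\le Cm^{-1/4}$ when $v^2\le m$, which gives property 1 for $2x^2\le m$. For $2x^2>m$, use $|h_m|\le1$ and $e^{-x^2/4}\le e^{-m/8}$.

At a maximum of $|h_m'|$ we have $h_m''=0$, so $h_m'^2=E$ there. Hence $\|h_m'\|_\infty\le Cm^{1/4}$. Iterating the last identity for $h_m'$ gives $\|h_m^{(k)}\|_\infty\le(2m+2)^{k/2}\sqrt{k!}$. For real $v$ and complex $|\zeta|\le\sqrt2/m$, the Taylor series therefore yields

$$|h_m(v+\zeta)-h_m(v)|\le Cm^{1/4}|\zeta|+Cm|\zeta|^2\le Cm^{1/4}|\zeta| .$$

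The factor $e^{-x^2/2}$ and its derivative are bounded by $Ce^{-x^2/4}$ on the complex unit disc about $x$. Property 2 follows.

Finally, direct integration shows that the expectation in property 4 equals

$$\pm(2\pi)^{-1/2}m^{-3/4}e^{-z^2}h_{m-1}(\sqrt2z).$$

Put $\theta=2z\sqrt j$. For the two choices of $m$, the ratio in (2) is $\cos\theta$ or $\cos2\theta$, up to $O(j^{-1/2})$. Since $\max\{|\cos\theta|,|\cos2\theta|\}\ge1/2$, the candidate that maximizes the expectation satisfies property 4. $\square$

*Proof of Proposition 3.* We may assume $n\ge\sqrt d$. Indeed, discarding observations cannot increase total variation, and $\varepsilon_{n,d}\asymp1$ for all $n\le\lceil\sqrt d\rceil$.

**Step 1: the two families.** For a small constant $s_0$ and a large constant $B$, put

$$s=s_0\min\{1,\sqrt{d/n}\},\qquad \iota=ns^2/d,\qquad \Lambda=2+\max\{0,\log(d/n)\}.$$

Let $j$ be the smallest even integer at least $B\log d/\Lambda$. For large $d$,

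$$B\le j\le 2B\log d/\Lambda,\qquad s/j\ge c\,\varepsilon_{n,d}.\tag{3}$$

Draw $\gamma\sim N(0,I_d)$, and set

$$\beta=s\gamma/\sqrt d,\qquad u_\gamma(t)=\langle\gamma,f(t)\rangle/\sqrt d,\qquad \ell(t)=|f(t)|/\sqrt d .$$

For fixed $t$, $u_\gamma(t)\sim N(0,\ell(t)^2)$. We have $\mathbb E\ell(T)^2=1$ and $\mathbb E\ell(T)^4\le K_4^4$. By the Paley–Zygmund and Markov inequalities, the set

$$\mathcal G=\{t:1/2\le\ell(t)\le2K_4^2\}$$

has probability at least $1/(4K_4^4)$. Require $s_0\le1/(4K_4^2)$, so that $s\ell\le1/2$ on $\mathcal G$.

With $\gamma$ and $T$ independent, $W=u_\gamma(T)$ is symmetric and has variance one. Choose an upper $q$-quantile $v_*\in[0,q^{-1/2}]$ of $W$, taking $v_*=0$ if $q=1/2$.

For $t\in\mathcal G$, let $\chi_t$ be given by Lemma 7 with $z=v_*/\ell(t)$ and $Z=2q^{-1/2}$. The lemma applies once $B$ is large. For a small constant $\eta\le1$, define

$$\delta_t(u)=-\eta\,\chi_t(u/\ell(t))\quad(t\in\mathcal G),\qquad \delta_t=0\quad(t\notin\mathcal G).$$

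By property 2, we can choose $\eta$ so that every $\delta_t$ is $1/2$-Lipschitz on $\mathbb R$.

Let $g(y)=\frac32y\mathbb 1\{|y|\le1\}$, so that $\int g=0$ and $\int yg(y)\,dy=1$. Define

$$\lambda_t(y\mid u)=\varphi(y-su)+s\,\delta_t(u)g(y).$$

For $t\in\mathcal G$, $x=u/\ell(t)$ and $|y|\le1$,

$$\varphi(y-su)\ge(2\pi)^{-1/2}e^{-1-x^2/4}.\tag{4}$$

By property 1, if $\eta$ is small then $\lambda_t$ is a density between $\frac12\varphi(y-su)$ and $\frac32\varphi(y-su)$.

Let $Q_\beta$ have $T\sim\rho$ and conditional density $\lambda_t(y\mid u_\gamma(t))$. It belongs to $\mathcal N$ when $|\beta|\le1$. Its regression function is $s\{u_\gamma(t)+\delta_t(u_\gamma(t))\}$.

**Step 2: separation of the effects.** Put $\psi(u)=(|u|-v_*)_+$ and $M_*=2v_*+q^{-1}\mathbb E\psi(W)$. For almost every $u$ and all real $\delta$,

$$\psi(u+\delta)\le\psi(u)+\delta\operatorname{sign}(u)\mathbb 1\{|u|>v_*\}+|\delta|\sum_{\pm}\mathbb 1\{|u\pm v_*|\le|\delta|\}.$$

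Condition on $T=t\in\mathcal G$, and substitute $u=W$ and $\delta=\delta_t(W)$. By property 4, the linear term has expectation at most $-c\eta/j$. The conditional density of $W$ is at most one, so the last term has expectation at most $4\|\delta_t\|_\infty^2\le C\eta^2/j$. Fixing $\eta$ small enough and averaging over $T$ gives

$$\mathbb E\psi(W+\delta_T(W))\le\mathbb E\psi(W)-c/j.\tag{5}$$

Because $\mathbb Eff^\top=I_d$, the functions

$$\gamma\mapsto\int(\pm u_\gamma-v)_+\,d\rho,\qquad \gamma\mapsto\int\psi\big(u_\gamma(t)+\delta_t(u_\gamma(t))\big)\,d\rho(t)$$

are $2d^{-1/2}$-Lipschitz. The first is also $1$-Lipschitz in $v$.

Apply Gaussian concentration on a grid of mesh $d^{-1/4}$ in $|v|\le2q^{-1/2}$. This gives an event $\Omega$, of probability at least $1-e^{-c\sqrt d}$, on which $|\gamma|\le2\sqrt d$ and all these functions are within $Cd^{-1/4}$ of their means, uniformly over that range of $v$.

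On $\Omega$ we have $|\beta|\le1$. By Chebyshev's inequality, the upper $q$-quantiles of $\pm u_\gamma(T)$ under $\rho$ lie in the stated range. Formula (1) thus gives

$$M(P_\beta)\ge s(M_*-Cd^{-1/4}).$$

Taking $v=v'=sv_*$ in (1) and using (5) gives

$$M(Q_\beta)\le s(M_*-c/j+Cd^{-1/4}).\tag{6}$$

Let $M_0$ be the right side of (6). Since $j=O(\log d)$, the required separation follows from (3).

**Step 3: a bound for complex arguments.** For real $u$ and complex $|\zeta|\le1/(10j)$, we claim that

$$\int|\lambda_t(y\mid u+\zeta)|\,dy\le\exp(C_0s^2|\zeta|^2),\tag{7}$$

where $C_0$ is absolute.

Write $\lambda^\zeta=\lambda_t(\cdot\mid u+\zeta)$. This function integrates to one, even for complex $\zeta$. By the Cauchy–Schwarz inequality,

$$\Big(\int|\lambda^\zeta|\Big)^2\le\int\frac{|\lambda^\zeta|^2}{\lambda^0}=1+\int\frac{|\lambda^\zeta-\lambda^0|^2}{\lambda^0}.$$

Since $\lambda^0\ge\frac12\varphi(\cdot-su)$, the last integral is at most

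$$4(e^{s^2|\zeta|^2}-1)+4s^2|\delta_t(u+\zeta)-\delta_t(u)|^2\int\frac{g(y)^2}{\varphi(y-su)}\,dy .$$

For $t\in\mathcal G$ we have $|\zeta|/\ell(t)\le1/(5j)\le1/m$. Property 2 and (4) then bound this expression by an absolute constant times $s^2|\zeta|^2$. When $\delta_t=0$, the second term vanishes. This proves (7), both for $\lambda_t$ and for the unperturbed Gaussian density.

**Step 4: a regular set of treatments.** For $T_i\in\mathcal G$ and $k\ne i$, put

$$e_i=f(T_i)/|f(T_i)|,\qquad a_{ik}=\langle e_i,f(T_k)\rangle/\sqrt d .$$

Call the treatments *regular* if, for every such $i$,

$$\max_{k\ne i}|a_{ik}|\le d^{-1/3},\qquad \sum_{k\ne i}a_{ik}^2\le2n/d .$$

Given $T_i$, the variables $da_{ik}^2$ are independent, have mean one, and have bounded moments of every order. For any fixed $p\ge2$, Markov's inequality bounds the probability that $|a_{ik}|>d^{-1/3}$ by $K_p^pd^{-p/6}$. The Marcinkiewicz–Zygmund inequality bounds the probability that the sum exceeds $2n/d$ by $C_pn^{-p/2}\le C_pd^{-p/4}$.

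There are at most $d^{2A}$ pairs. Taking $p$ large shows that the treatments are regular with probability at least $1-d^{-5A}$.

**Step 5: replacing one observation at a time.** Fix regular treatments. Let $F_i$ be the joint density of the outcomes, averaged over $\gamma\sim N(0,I_d)$, when the first $i$ units follow $Q_\beta$ and the rest follow $P_\beta$. For this step we allow $|\beta|>1$. If $T_i\notin\mathcal G$, then $F_i=F_{i-1}$.

Otherwise write $\gamma=xe_i+\gamma^\perp$, where $x$ is standard normal and independent of $\gamma^\perp$. Then

$$u_\gamma(T_i)=\ell(T_i)x,\qquad u_\gamma(T_k)=u_{\gamma^\perp}(T_k)+a_{ik}x .$$

Let $\Psi(x)$ be the product of the conditional densities of the other $n-1$ outcomes. We suppress its dependence on those outcomes and on $\gamma^\perp$. We have

$$F_i-F_{i-1}=-s\eta\,g(y_i)\,\mathbb E_{\gamma^\perp}\int\chi_{T_i}(x)\varphi(x)\Psi(x)\,dx .$$

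Use property 3 and integrate by parts $m$ times. There are no boundary terms, because $\Psi$ and each of its derivatives are bounded on $\mathbb R$. This gives

$$\|F_i-F_{i-1}\|_1\le\frac{C}{\sqrt{m!}}\ \sup_{x,\gamma^\perp}\int|\Psi^{(m)}(x)|\,dy_{-i}.\tag{8}$$

The function $\Psi$ is entire. Put $R=\sqrt{m/\iota}$. Since $\iota\ge s_0^2d^{-1/2}$, regularity gives

$$R|a_{ik}|\le Cd^{-1/12}\sqrt{\log d}\le1/(10j)$$

for large $d$. Thus (7) applies to every factor of $\Psi(x+\zeta)$ when $|\zeta|=R$, and

$$\int|\Psi(x+\zeta)|\,dy_{-i}\le\exp\Big(C_0s^2R^2\sum_{k\ne i}a_{ik}^2\Big)\le e^{2C_0m}.$$

Cauchy's integral formula bounds the integral in (8) by $m!R^{-m}e^{2C_0m}$. Using $m!\le m^m$, we obtain

$$\|F_i-F_{i-1}\|_1\le C(e^{4C_0}\iota)^{m/2}.$$

Choose $s_0$ so that $e^{4C_0}s_0^2\le e^{-2}$. Then $e^{4C_0}\iota\le e^{-\Lambda}$, and the last bound is at most $Ce^{-j\Lambda/2}\le Cd^{-B/2}$.

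Take $B\ge12A$, sum over $i$, and add the probability of irregular treatments. The two mixtures are then within $Cd^{-5A}$ in total variation.

Finally, let $\Pi$ be the law of $\beta$ conditional on $\Omega$. This changes each mixture by at most $e^{-c\sqrt d}$, which completes the proof. $\square$

### A.4 Proof for Lemma 4

*Proof.* Put $R^2=4J+8\log(2/(q\varepsilon))$ and $\omega=J/(e^2R)$. Then

$$e^{-J}\le\omega^{-2}\le C\{1/J+\log(1/\varepsilon)/J^2\}.$$

Let $S$ have density proportional to $(\sin(x/4)/x)^4$. This density is even, has finite variance, and has Fourier transform supported in $[-1,1]$.

The function $w_1(x)=\mathbb Ew_0(x+S/\omega)$ is odd, bounded by $1/q$, and of exponential type at most $\omega$. Bernstein's inequality [Boas, 1954, Chapter 11] gives $|w_1^{(J)}|\le\omega^J/q$.

The functions $\varphi(x)$ and $x\varphi(x)$ have integrable second derivatives. Moving the convolution onto them and using $\mathbb ES=0$ shows that

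$$\mathbb E|w_1(G)|\le2+C\omega^{-2},\qquad |\mathbb E[Gw_1(G)]-\kappa|\le C\omega^{-2}.$$

Let $p^\circ$ be the Taylor polynomial of $w_1$ at zero through degree $J-1$. It is odd, and

$$|p^\circ(x)-w_1(x)|\le\frac{(\omega|x|)^J}{q\,J!}\le q^{-1}e^{-J}(|x|/R)^J .$$

For a large constant $C_1$, set

$$\theta=(1-C_1\omega^{-2})_+,\qquad p=\theta p^\circ,\qquad w=\theta\big(p^\circ\mathbb 1\{|x|\le R\}+w_1\mathbb 1\{|x|>R\}\big).$$

The preceding bounds give $|w|\le1/q$, $\mathbb E|w(G)|\le2$ and $|\mathbb E[Gw(G)]-\kappa|\le C\omega^{-2}$.

Since $\|G^J\|_4\le(4J)^{J/2}\le R^J$, Hölder's inequality gives

$$\|p(G)-w(G)\|_2\le q^{-1}\Pr(|G|>R)^{1/4}\le 2q^{-1}e^{-R^2/8}\le\varepsilon .$$

Replacing $w$ by $p$ thus changes $\mathbb E[Gw(G)]$ by at most $\varepsilon$. $\square$

### A.5 Proof of Theorem 5

*Proof.* If $n<d^{3/4}$, the claimed rate is of constant order and the estimator zero suffices. Otherwise, considering $n\le d$ and $n>d$ separately shows that, for large $d$,

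$$d^{-A/2}\le d^{1/3}/\sqrt n\le\varepsilon\le1/4.\tag{9}$$

Call a quantity *negligible* if it is smaller than every fixed power of $1/d$, uniformly over the laws under consideration.

Let $b=\mathbb EV_i$ and $r=|b|$, and write $b=ru$ with $u$ a unit vector. Let $\Gamma=\operatorname{Cov}(V_i)$. For every outcome law, $r\le L$ and $\Gamma\preceq L^2I$. On $\mathcal N$ we have $\Gamma\preceq6I$, since $\mathbb E_\beta[Y^2\langle v,T\rangle^2]\le4$ for unit vectors $v$.

**Step 1: the first fold.** Let $n'$ be the block size, and put $\delta=Ld^{1/4}/\sqrt{n'}$. In each block, $\mathbb EU=r^2$ and

$$\operatorname{Var}U=\frac{4b^\top\Gamma b}{n'}+\frac{2\operatorname{tr}\Gamma^2}{n'(n'-1)}\le4r^2\delta^2+4\delta^4 .$$

With probability at least $3/4$, we have $|U-r^2|\le4(r\delta+\delta^2)$, and hence $|\sqrt{U_+}-r|\le8\delta$. By (9), $8\delta\le\varepsilon$. Hoeffding's inequality then shows that, for every outcome law, the event

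$$\mathcal E=\{r\le\hat r\le r+2\varepsilon\}$$

has probability at least $1-e^{-L^4/8}$. In all cases $\hat r\ge\varepsilon$.

**Step 2: the size of the weights.** Write $\|\pi\|$ for the $L^2(\rho)$ norm. If $\hat r>\sigma L$, then $\|\pi\|\le1/q$. Otherwise $J\le L^2\le\min\{d,n/2\}$.

Let $\xi_i=V_i-b$, and let $D_k$ be the average of $\xi_{i_1}\otimes\cdots\otimes\xi_{i_k}$ over ordered tuples of distinct indices. In the expansion of $\mathbb E|D_k|^2$, only pairs of tuples that are permutations of one another contribute. If $\Gamma\preceq\lambda I$ and $k<J$, this gives

$$\mathbb E|D_k|^2=\frac{\sum_{\tau\in S_k}\prod_{\text{cycles }o\text{ of }\tau}\operatorname{tr}\Gamma^{|o|}}{n(n-1)\cdots(n-k+1)}\le\frac{\lambda^k\,d(d+1)\cdots(d+k-1)}{(n/2)^k}\le(4\lambda\sigma^2)^k .$$

Expanding $V_i=b+\xi_i$ in $B_m$ and applying Minkowski's inequality yields

$$(\mathbb E|B_m|^2)^{1/2}\le(r+2\sqrt\lambda\,\sigma)^m .$$

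Hermite orthogonality gives $\|\pi\|^2=\sum_m m!\,p_m^2\hat r^{-2m}|B_m|^2$. Also $\sum_m m!\,p_m^2=\|p(G)\|_2^2\le C$. Therefore

$$\mathbb E(\|\pi\|^2\mid\hat r)\le C\max\Big\{1,\frac{r+2\sqrt\lambda\,\sigma}{\hat r}\Big\}^{2(J-1)}.\tag{10}$$

For every law, taking $\lambda=L^2$ bounds (10) by $e^{CL^3}$. By Step 1,

$$\mathbb E[\|\pi\|^2\mathbb 1_{\mathcal E^c}]\ \text{ is negligible}.\tag{11}$$

For a law in $\mathcal N$, take $\lambda=6$. On $\mathcal E$, the bound (10) is at most

$$C(1+5\sigma/\hat r)^{2(J-1)}\le C(1+\sigma/\hat r)^{10(J-1)}\le C\sqrt d .$$

Thus

$$\mathbb E\|\pi\|^2\le C\sqrt d\quad\text{on }\mathcal N.\tag{12}$$

In particular, $\mathbb E\widehat M^2\le CL^2\sqrt d\le d$ on $\mathcal N$, which proves stability.

**Step 3: conservatism.** Fix any law with $\mathbb E|Y|<\infty$, and let $(T,Y)$ be an observation from fold 3. Condition on a first fold in $\mathcal E$. We claim that

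$$\mathbb E[\widetilde Y\pi(T)\mid\hat r]\le M(P)+q^{-1}\mathbb E|Y-\widetilde Y|+\varepsilon(1+\mathbb E\widetilde Y^2).\tag{13}$$

If $\hat r>\sigma L$, this holds because $\pi$ is a contrast.

Otherwise put $\vartheta=r/\hat r\le1$, and define

$$(O_\vartheta h)(x)=\mathbb Eh(\vartheta x+\sqrt{1-\vartheta^2}\,G).$$

Since $\mathbb EB_m=b^{\otimes m}$ and $O_\vartheta\mathrm{He}_m=\vartheta^m\mathrm{He}_m$,

$$\mathbb E[\pi(t)\mid\hat r]=(O_\vartheta p)(\langle u,t\rangle).$$

The operator $O_\vartheta$ preserves oddness and contracts the Gaussian $L^1$, $L^2$ and $L^\infty$ norms. With $w$ from Lemma 4, the function $(O_\vartheta w)(\langle u,t\rangle)$ is therefore a contrast. It lies within $\varepsilon$ of $\mathbb E[\pi\mid\hat r]$ in $L^2(\rho)$. The Cauchy–Schwarz inequality and $\|\widetilde Y\|_2\le1+\mathbb E\widetilde Y^2$ now give (13).

The right side of (13) is nonnegative. By (11), the event $\mathcal E^c$ contributes at most $\varepsilon$ to $\mathbb E[\widetilde Y\pi(T)]$. Subtracting the two penalty terms in the estimator gives $\mathbb E\widehat M\le M(P)$.

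**Step 4: accuracy.** Fix $P_\beta$. Then $Y$ is centered normal with variance at most two, so $\|Y-\widetilde Y\|_2$ and $|b-\beta|$ are negligible. The penalties have expectation $O(\varepsilon)$. By (9) and (12), the fold 3 average of $\widetilde Y_i\pi(T_i)$ has expected conditional variance at most

$$L^2\,\mathbb E\|\pi\|^2/n\le C\varepsilon^2 .$$

Define $\Theta=\int\langle\beta,t\rangle\pi(t)\,d\rho(t)$. The conditional mean of that average differs from $\Theta$ by at most $\|Y-\widetilde Y\|_2\|\pi\|$. In view of (11) and (12), it remains to show that

$$\mathbb E(|\Theta-\kappa r|\mid\hat r)\le C\varepsilon\quad\text{on }\mathcal E .$$

Note that $\hat r\le2$ on $\mathcal E$.

*Case $\hat r>\sigma L$.* Here $\sigma\le1$, so $\varepsilon\asymp\sigma/L$. Also $r\ge\sigma L-2\varepsilon\ge\sigma L/2$. We have $\Theta=\kappa\langle\beta,\hat u\rangle$ and

$$0\le r-\langle b,\hat u\rangle=\tfrac r2|\hat u-u|^2\le 2|\bar V-b|^2/r .$$

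The right side has expectation at most $12\sigma^2/r\le24\sigma/L\le C\varepsilon$.

*Case $\hat r\le\sigma L$.* By orthogonality, $\Theta=p_1\langle\beta,\bar V\rangle/\hat r$, where $p_1=\mathbb E[Gp(G)]$ is bounded. Since $|\beta|\le2\hat r$, its conditional standard deviation is at most $C/\sqrt n\le C\varepsilon$.

Its conditional mean differs negligibly from $p_1r^2/\hat r$, and $|r^2/\hat r-r|\le2\varepsilon$. It remains to bound $r|p_1-\kappa|$. Lemma 4 and the choice of $J$ give

$$r|p_1-\kappa|\le C\Big\{\varepsilon+\frac{\hat r\log(1+\sigma/\hat r)}L+\frac{\hat r\log^2(1+\sigma/\hat r)}{L^2}\log\frac1\varepsilon\Big\}.$$

The function $x\log(1+\sigma/x)$ is increasing and $\hat r\le2$, so the second term is at most $2\varepsilon$.

For the third term, use $\log^2(1+y)\le y$. If $\sigma\le1$, the term is at most $\sigma\log(1/\varepsilon)/L^2$, which is $O(\varepsilon)$ by (9). If $\sigma>1$, then

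$$\hat r\log^2(1+\sigma/\hat r)\le2\hat r\log^2(1+\sigma)+2\hat r\log^2(1+1/\hat r)\le C\log^2(1+\sigma).$$

The term is then at most $C\varepsilon^2\log(1/\varepsilon)\le C\varepsilon$. This completes the proof. $\square$

### A.6 Proof for Corollary 6

*Proof.* Take $q=1/2$. Setting $v=v'=0$ in (1) gives $M(P)\le2V^*(P)$, with equality for $P_\beta$ in the Gaussian design. The estimator of Theorem 5 is therefore conservative for $2V^*$ and has the same error bound.

In the proof of Proposition 3 we have $v_*=0$, so the argument for (6) bounds $2V^*(Q_\beta)$ itself. Also $2V^*(P_\beta)\ge M(P_\beta)$. Proposition 3, and hence Theorem 2, holds for $2V^*$. $\square$
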